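\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\oneway}[1]{\underline{#1}}

\begin{document}
\title{Can we separate proof search methods without the second
incompleteness theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\thispagestyle{empty}

\begin{abstract}
Burel and Dowek have deduced from G\"odel's second incompleteness
theorem that Polarized resolution modulo is not an instance of Ordered
resolution with selection, even up to a translation of the input,
provided the required properties of the order and of the translation are
provable in Simple type theory. We deduce this result from the
undecidability of predicate logic, and drop the provability conditions:
the translation only has to be computable and to preserve
unsatisfiability.
\end{abstract}

\section{Introduction}

A refinement of resolution \cite{Robinson} forbids some inferences, in
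the hope that the search stops earlier. When a new refinement is
proposed, we want to know whether it is an old one in disguise.
{\em Ordered resolution with selection} \cite{BG} is the natural point of
comparison, as many refinements are obtained by choosing its parameters.

{\em Polarized resolution modulo} \cite{polar} is not among them. One
reason for this is uninteresting: this method is incomplete for some
choices of its own parameter, a set of {\em one-way clauses}. The real
question is whether its complete instances are new, and whether they
remain so if the input may be translated before Ordered resolution with
selection is run.

Burel and Dowek have answered both questions
\cite[Section~4.3]{BD} (see also \cite{survey}). Let $\mathcal H$ be the
clausal presentation of Simple type theory \cite{clausal}. They show that
Polarized resolution modulo differs from Ordered resolution with
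selection, applied to the input or to a translation of it, whenever
$\mathcal H$ proves that the order is stable and total and that the
translation is complete. Indeed, the first method stops on $\mathcal H$,
and if the second did, $\mathcal H$ would prove its own consistency. This
argument rests on the second incompleteness theorem, on a formalization
in $\mathcal H$ of the completeness proof of Ordered resolution with
selection and, to know that the instance considered is complete, on cut
elimination for Simple type theory.

We give a proof that needs none of these three ingredients. Every finite
satisfiable set of clauses can be turned into a complete instance of
Polarized resolution modulo, and this instance stops at once when it is
given no other clause. A complete method that stopped on all these sets
would decide satisfiability. This separates Polarized resolution modulo
from Ordered resolution with selection for every computable selection
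function, every decidable order that is stable and total on ground atoms,
and every computable translation that preserves unsatisfiability
(Theorem~\ref{main}). Under provability conditions, we also obtain, as in
\cite{BD}, one input that works for all the parameters, although this
input is not $\mathcal H$ (Section~\ref{uniform}).

The two halves of the argument are known. The construction of complete
instances is due to Burel \cite{Burel}, and is a form of the completeness
of the {\em Set-of-support} method \cite{Wos}. We prove it directly, by
choosing an extremal model, a classical technique for resolution (see, for
instance, \cite{Bezem}). That a complete method cannot give up on every
satisfiable input is a textbook consequence of undecidability. Our
contribution is to observe that these two facts yield the separation.

\section{Resolution with one-way clauses}

We work in predicate logic without equality, with countably many symbols
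of each arity. A clause is a finite multiset of literals, taken up to
renaming of variables, and $\bar L$ is the complement of the literal $L$.
A {\em model} of a set of clauses is an assignment of truth values to
ground atoms that makes all the ground instances of these clauses true.

The resolution rule derives $\sigma(C, D)$ from two clauses
$$K_1, \ldots, K_p, D \qquad\mbox{and}\qquad L_1, \ldots, L_q, C$$
with no common variable, where $p, q \geq 1$ and $\sigma$ is a most
general unifier of $K_1, \ldots, K_p, \bar L_1, \ldots, \bar L_q$. We use
three classical theorems.
\begin{itemize}
\item {\em Herbrand's theorem} (see \cite{Robinson}). An unsatisfiable
set of clauses has a finite unsatisfiable set of ground instances.
\item {\em Completeness of resolution} \cite{Robinson}. A set of clauses
that is closed under resolution and does not contain the empty clause has
a model.
\item {\em Undecidability} \cite{Church,Turing}. No algorithm decides
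whether a finite set of non-empty clauses is satisfiable.
\end{itemize}

\begin{definition}
A {\em one-way clause} is a clause together with one of its literals,
said to be {\em selected} and written underlined. An {\em input} is a
pair $\langle T, N \rangle$, where $T$ is a finite set of one-way clauses
and $N$ a finite set of ordinary clauses. It is {\em satisfiable} if
$T \cup N$ is, selections being ignored.

{\em Polarized resolution modulo} resolves either two ordinary clauses,
or an ordinary clause and a one-way clause on the selected literal of the
latter. Resolvents are ordinary clauses. Its instance given by $T$ is
{\em complete} if it derives the empty clause from every unsatisfiable
input $\langle T, N \rangle$.
\end{definition}

As in \cite{BD}, unification is syntactic here. Note that every inference
needs an ordinary premise, so that no inference is possible from
$\langle T, \varnothing \rangle$.

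\section{Simulating Set-of-support resolution}

If $U$ is a finite set of non-empty clauses, let $\oneway U$ be the set
of one-way clauses obtained by taking each clause of $U$ once for each
choice of a selected literal.

\begin{example}
If $U$ contains the clause $P, Q$ and the clause $\neg P, Q$, then
$\oneway U$ contains
$$\underline{P}, Q \qquad\quad \underline{\neg P}, Q \qquad\quad
P, \underline{Q} \qquad\quad \neg P, \underline{Q}$$
The first two alone do not refute the ordinary clause $\neg Q$
\cite[Example~1]{BD}. With all four, we derive $P$, then $Q$, then the
empty clause.
\end{example}

\begin{proposition}[Burel \cite{Burel}]\label{complete}
If $U$ is satisfiable, then the instance of Polarized resolution modulo
given by $\oneway U$ is complete.
\end{proposition}

\begin{proof}
Assume that $U \cup N$ is unsatisfiable, and let $G$ be a finite
unsatisfiable set of ground instances of $U \cup N$. Let $N^*$ be the set
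of ordinary clauses derivable from $\langle \oneway U, N \rangle$,
including those of $N$, and assume that it does not contain the empty
clause. Being closed under resolution, $N^*$ has a model. Fix a model $I$
of $U$, and choose a model $J$ of $N^*$ that agrees with $I$ on as many
atoms of $G$ as possible.

Some clause of $G$ is false in $J$. As $J$ is a model of $N$, this clause
is an instance of a clause of $U$. Hence it can be written
$$L, C$$
with $L$ true in $I$. Let $J'$ be $J$ modified to make $L$ true. It
agrees with $I$ on one more atom of $G$, so it falsifies a ground
instance of a clause of $N^*$. This instance, being true in $J$, has the
form
$$\bar L, \ldots, \bar L, D$$
with at least one occurrence of $\bar L$, and none in $D$. Since $D$ is
false in $J'$, it does not contain $L$ either, so it is false in $J$ too.

The first of these two ground clauses is an instance of a one-way clause
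of $\oneway U$ whose selected literal is instantiated to $L$. Resolve this
one-way clause with the clause of $N^*$, on the literals instantiated to
$\bar L$. The resolvent belongs to $N^*$ and has $C, D$ as a ground
instance. But $C, D$ is false in $J$, a contradiction. \qed
\end{proof}

\begin{remark}
Two details of presentation are immaterial. First, if a one-way clause
may remove only one literal at a time, we repeat the last step and get
the instance $C, \ldots, C, D$, which is false in $J$ as well. Second, if
two one-way clauses may not differ by their selection only, we add a new
unselected proposition symbol $E_i$ to the $i$-th clause of $\oneway U$,
and we add the one-way clauses $\underline{\neg E_i}$. This does not
affect satisfiability, and two steps with the new clauses simulate one
step with an old one. So Proposition~\ref{complete}, applied to
$U \cup \{\neg E_1, \neg E_2, \ldots\}$, shows that the new set gives a
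complete instance when $U$ is satisfiable. It can replace $\oneway U$
below.
\end{remark}

\section{Separating Polarized resolution modulo from Ordered resolution
with selection}

\subsection{Separation by undecidability}

A {\em proof search method} is an algorithm that, on each input,
succeeds, fails or runs forever. Failure always means failure in finite
time. The method is free to use or to ignore the selected literals. It is
{\em complete} if it succeeds on every unsatisfiable input. We only need
it to be {\em safe}, that is, to fail on no unsatisfiable input.

Say that $T$ {\em separates} Polarized resolution modulo from a method
$m$ if $T$ is satisfiable, the instance given by $T$ is complete, and $m$
does not fail on $\langle T, \varnothing \rangle$. As Polarized
resolution modulo fails on this input without performing any inference,
the two methods are then different.

\begin{proposition}\label{separation}
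For every safe method $m$, some finite set of one-way clauses separates
Polarized resolution modulo from $m$.
\end{proposition}

\begin{proof}
Otherwise, by Proposition~\ref{complete}, $m$ fails on
$\langle \oneway U, \varnothing \rangle$ whenever $U$ is satisfiable.
Being safe, it fails on this input only when $U$ is satisfiable. Given a
finite set $U$ of non-empty clauses, run in parallel $m$ on
$\langle \oneway U, \varnothing \rangle$ and unrestricted resolution on
$U$. Either $m$ fails, and $U$ is satisfiable, or the empty clause is
derived, and $U$ is not. This decides satisfiability, a contradiction.
\qed
\end{proof}

\begin{remark}
The undecidability used here is no more than that of the halting problem
for two-counter machines started with empty counters \cite{Minsky}. If
the initial instruction is $0$ and the halting instruction is $h$, take
the clauses $Q_0(0,0)$ and $\neg Q_h(x,y)$. For an instruction $i$ that
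increments the first counter and goes to $j$, add
$\neg Q_i(x,y), Q_j(s(x),y)$. For one that decrements it and goes to $j$,
or goes to $k$ if it is zero, add $\neg Q_i(s(x),y), Q_j(x,y)$ and
$\neg Q_i(0,y), Q_k(0,y)$. Treat the second counter likewise. If the
machine halts, following its run refutes these clauses. If it does not,
the configurations it reaches form a model.
\end{remark}

\subsection{Translations of the input}

A {\em translation} is a computable function $\phi$ from inputs to
inputs. It is {\em complete} if it maps unsatisfiable inputs to
unsatisfiable inputs. If $\phi$ is complete and $m$ is safe, then the
method $m \circ \phi$, that runs $m$ on the translated input, is safe.
Thus Proposition~\ref{separation} already covers translations. The format
of the translated input plays no role: it can also be, as in \cite{BD},
the index of a decidable set of axioms, if $m$ accepts such inputs and is
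safe on them.

\subsection{Application to Ordered resolution with selection}

Let $S$ be a computable function selecting a set of negative literals in
each clause, and $\prec$ a decidable order on atoms, stable by
substitution and total on ground atoms. Write $O_{S,\prec}$ for Ordered
resolution with selection with these parameters, run on $T \cup N$. It
fails when it has saturated this set without finding the empty clause.
The only property we need is its completeness theorem \cite{BG}: a set of
clauses saturated under its inferences is satisfiable unless it contains
the empty clause.\footnote{In \cite{BG}, the order is also well-founded.
This is not needed when redundant clauses are kept: by Herbrand's
theorem, the ground argument can be confined to finitely many atoms.
Variants that delete redundant clauses are covered by
Proposition~\ref{separation} whenever they are complete.}
Hence $O_{S,\prec}$ is safe.

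\begin{theorem}\label{main}
For all $S$ and $\prec$ as above and every complete translation $\phi$,
there is a finite set $T$ of one-way clauses such that Polarized
resolution modulo with $T$ is complete and fails on
$\langle T, \varnothing \rangle$, whereas $O_{S,\prec}$ does not fail on
$\phi(\langle T, \varnothing \rangle)$.

Thus Polarized resolution modulo, even restricted to its complete
instances, is neither an instance of Ordered resolution with selection
nor such an instance preceded by a complete translation.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{separation} to $O_{S,\prec} \circ \phi$. The case
without translation is that where $\phi$ is the identity. \qed
\end{proof}

This contains the result of \cite{BD}. Indeed, Simple type theory has a
standard model, so its arithmetical theorems are true, and a translation
that it proves complete is complete.

\subsection{One input for all provably complete methods}\label{uniform}

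In Theorem~\ref{main}, the set $T$ depends on the parameters. The
provability conditions allow us to remove this dependence.

\begin{corollary}
There is a single finite set of one-way clauses that separates Polarized
resolution modulo from $O_{S,\prec} \circ \phi$, for every computable
selection function $S$ and all programs $\prec$ and $\phi$ for which
$\mathcal H$ proves that the first decides a stable order total on ground
atoms and the second computes a complete translation.
\end{corollary}

\begin{proof}
Enumerate the triples $\langle S, \prec, \phi \rangle$ where $\prec$ and
$\phi$ come with such proofs and $S$ is any program, of whose output on a
clause we keep only the negative literals of this clause. Each triple
gives a safe method, even if $S$ is partial: a run that fails has called
$S$ on finitely many clauses, so it is also a run for the selection
function that agrees with $S$ on these and selects nothing elsewhere.
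Interleave the runs of all these methods, and fail as soon as one of them
does. This is a safe method, to which we apply
Proposition~\ref{separation}. \qed
\end{proof}

We do not claim that this set is $\mathcal H$. To reach $\mathcal H$,
Burel and Dowek go through the following criterion: if an
$\omega$-consistent extension $\Theta$ of arithmetic proves that $m$ is
complete, then $m$ differs from every method that fails to refute
$\Theta$ in finite time. We neither use nor reprove this criterion, which
is a reformulation of the second incompleteness theorem. It follows from
this theorem \cite{BD}. Conversely, let $m$ give up at once when asked to
refute $\Theta$, and enumerate all proofs in the other cases. If $\Theta$
proved its own consistency, it would prove $m$ complete, and $m$ would
differ from itself.

\section{Conclusion}

A safe method fails on a recursively enumerable set of satisfiable
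inputs, while the complete instances of Polarized resolution modulo can
take any finite satisfiable set of clauses for granted. This difference
is enough to separate the two. The second incompleteness theorem tells
us that Simple type theory is one place where the difference shows, but
it is not needed to know that the methods differ.

\begin{thebibliography}{99}

\bibitem{BG}
L. Bachmair and H. Ganzinger. Resolution theorem proving. In
{\em Handbook of Automated Reasoning}, vol.~I, Elsevier, 2001,
pp.~19--99.

\bibitem{Bezem}
M. Bezem. Completeness of resolution revisited. {\em Theoretical Computer
Science}, 74, 1990, pp.~227--237.

\bibitem{Burel}
G. Burel. Consistency implies cut admissibility. {\em International
Workshop on Proof-Search in Axiomatic Theories and Type Theories}, 2011.
HAL inria-00614040.

\bibitem{BD}
G. Burel and G. Dowek. How can we prove that a proof search method is not
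an instance of another? arXiv:2304.11882.

\bibitem{Church}
A. Church. A note on the Entscheidungsproblem. {\em Journal of Symbolic
Logic}, 1, 1936, pp.~40--41.

\bibitem{polar}
G. Dowek. Polarized resolution modulo. {\em IFIP Theoretical Computer
Science}, 2010. HAL hal-01054460.

\bibitem{survey}
G. Dowek. Deduction modulo theory. arXiv:1501.06523.

\bibitem{clausal}
G. Dowek. Simple type theory as a clausal theory. arXiv:2304.13319.

\bibitem{Minsky}
M. Minsky. {\em Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Robinson}
J.A. Robinson. A machine-oriented logic based on the resolution
principle. {\em J. ACM}, 12, 1965, pp.~23--41.

\bibitem{Turing}
A.M. Turing. On computable numbers, with an application to the
Entscheidungsproblem. {\em Proceedings of the London Mathematical
Society}, series~2, 42, 1937, pp.~230--265.

\bibitem{Wos}
L. Wos, G.A. Robinson, and D.F. Carson. Efficiency and completeness of
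the set of support strategy in theorem proving. {\em J. ACM}, 12, 1965,
pp.~536--541.

\end{thebibliography}

\end{document}
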